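\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pred}{\widehat\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\title[The price of an unknown radius]{The price of an unknown radius for fast-rate regret bounds under sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

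\begin{document}

\begin{abstract}
We study online convex optimization when the losses are curved only on an $\ell_1$-ball that contains the comparator. The learner receives one gradient per round. The losses are Lipschitz and are chosen by an adversary who sees the prediction. Gaillard and Wintenberger obtained fast rates when the radius is given, and asked how to choose it. We show that in this protocol the choice has a polynomial cost. Under exp-concavity, not knowing whether the radius is $1/2$ or $1$ forces an average regret of order $T^{-1/2}$, already for three parameters in the plane. Under strong convexity with a known constant modulus, the minimax average regret against $d_0$-sparse parameters ($d_0\geq2$) is $\min\{T^{-1/2},d_0T^{-3/4}\}$ up to logarithmic factors, instead of $\min\{T^{-1/2},d_0/T\}$. We determine it for every precision to which the radius is known. Even when the radius is known exactly, a learner that keeps the slow rate on a ball twice as large has no fast rate on the smaller ball. A second gradient per round removes this last obstruction. The matching upper bounds rest on an inequality for the variation of martingales and are not computationally efficient.
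\end{abstract}

\maketitle

\section{Introduction}

We work in the following protocol. At each round $t=1,\dots,T$, a learner predicts $\pred_{t-1}\in\R^d$. The environment sees the prediction and picks a convex loss $\ell_t:\R^d\to\R$. The learner then observes the value and one subgradient of $\ell_t$ at $\pred_{t-1}$. We call such a learner \emph{first-order}. Its performance against a parameter $\theta$ is the regret
\[
 \Reg_T(\theta):=\sum_{t=1}^T\big(\ell_t(\pred_{t-1})-\ell_t(\theta)\big),
\]
or the average regret $\Reg_T(\theta)/T$. We write $\cB_U:=\{\theta\in\R^d:\|\theta\|_1\leq U\}$, and we say that $\theta$ is $d_0$-sparse if it has at most $d_0$ non-zero coordinates.\footnote{Throughout, $d,T\geq2$ and $L:=\ln(dT)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.}

For Lipschitz losses, the average regret on $\cB_1$ is of order $1/\sqrt T$. Gaillard and Wintenberger \cite{GW} obtain faster rates, for finite reference sets and for sparse parameters, by assuming that the losses are curved on a given ball. In their conclusion they observe that such assumptions depend strongly on the radius, and they leave its choice open. The ideal answer would be a single algorithm with a fast rate on whichever ball the losses happen to be curved. We show that no first-order learner achieves this on adversarial data, and we determine how close one can come.

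\medskip\noindent\textbf{Related work.}
When the losses are strongly convex or exp-concave on the whole domain, the regret is logarithmic \cite{HAK}. Matching lower bounds for convex and for strongly convex losses are given in \cite{ABRT}. In those games, seeing the whole loss is worth no more than seeing one gradient.

The type and the amount of curvature need not be known. MetaGrad \cite{MetaGrad}, whose protocol is essentially the one above, and later universal methods \cite{Maler,UniGrad,Asgari} adapt to them with one gradient per round. Other algorithms adapt to the norm of the comparator, either under global strong convexity \cite{CO} or for curved losses of a known form \cite{MHE}. These analyses use curvature between the prediction and the comparator. If the prediction lies outside the curved ball, there may be none. For our problem we know of no earlier upper bound below $\sqrt T$, and of no earlier lower bound above $\ln T$.

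The closest question in statistical learning is margin-adaptive model selection, where each model has its own fast-rate condition. Arlot and Bartlett \cite{AB} show that, with i.i.d.\ data, adaptation is possible for nested models but not in general. Our models are nested, and the obstruction comes from the feedback. In this respect our results resemble the Pareto frontiers known for bandits \cite{Lattimore,MZ}.

Our proofs pass through a Bayesian game. The link between such games and the variation of martingales is classical \cite{AM,DeMeyer,Neyman}, and the use of the minimax theorem to bound an adversarial regret by a Bayesian one follows \cite{BDKP}. The classical variation bounds are of order $\sqrt T$, so we need a finer one.

\medskip\noindent\textbf{Contributions and outline of the paper.}
Section~\ref{sec:finite} treats a finite reference set under the weak exp-concavity assumption of \cite{GW}. With two candidate radii, the fast rate is lost entirely.

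Section~\ref{sec:ball} treats sparse parameters under strong convexity. In Section~\ref{sec:safe} the radius is known, but the learner must keep a worst-case guarantee on a larger ball. In Sections~\ref{sec:lower} and~\ref{sec:upper} the radius is only known to lie in $[1-\Delta,1]$. For a fixed sparsity $d_0\geq2$, curvature and Lipschitz constant, the minimax rates are as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
\toprule
uncertainty on the radius & $\Delta\leq T^{-1}$ & $T^{-1}\leq\Delta\leq T^{-1/4}$ & $\Delta\geq T^{-1/4}$\\
\midrule
minimax average regret & $T^{-1}$ & $\Delta^{1/3}T^{-2/3}$ & $T^{-3/4}$\\
\bottomrule
\end{tabular}
\end{center}

In summary, for first-order learners and adversarial data, we prove
\begin{itemize}[label={-},nosep,leftmargin=15pt]
\item a slow-rate lower bound under exp-concavity on one of two known balls (Theorem~\ref{thm:exp});
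\item the trade-off, tight up to logarithms, between a fast rate on a ball and a worst-case guarantee on a larger one (Theorem~\ref{thm:safe});
\item the minimax regret under strong convexity on a ball of uncertain radius, up to a factor $\ln^5(dT)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\end{itemize}

\section{Finite reference set}\label{sec:finite}

An \emph{environment} is a deterministic rule that maps $\pred_0,\dots,\pred_{t-1}$ to $\ell_t$. It satisfies an assumption if all the losses that it can produce do. Against a deterministic learner, it amounts to a fixed sequence of losses. Our lower bounds allow the learner to randomize and to predict in any bounded subset of $\R^d$. Expectations in the theorems refer to its randomization.

We use the first two assumptions of \cite{GW}. The second is taken with its most favorable exponent $\beta=1$ and is localized to a ball.
\begin{itemize}[leftmargin=38pt]
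\item[(A1)] \emph{Lipschitz losses.} Each $\ell_t$ is convex on $\R^d$, with subgradients bounded by $G$ in sup-norm.
\item[(A2$_U$)] \emph{Weak exp-concavity on $\cB_U$.} For all $\theta_1,\theta_2\in\cB_U$ and every subgradient $g$ of $\ell_t$ at $\theta_1$,
\[
 \ell_t(\theta_1)-\ell_t(\theta_2)\leq g^\top(\theta_1-\theta_2)-\alpha\big(g^\top(\theta_1-\theta_2)\big)^2 .
\]
\end{itemize}
Let $\Theta\subset\cB_1$ be finite. If $U$ is known, Bernstein Online Aggregation (BOA) run on $\Theta\cap\cB_U$ has regret $O(\ln\ln T)$ against this set \cite[Theorem~2.1]{GW}. It does not need to know $\alpha$. One might hope that (A2$_U$) is only needed on the smallest ball containing the comparator. This is false.

\begin{theorem}\label{thm:exp}
Let $d=2$ and $\alpha=1/(64G)$. There is a set $\Theta$ of three points, with $\ell_1$-norms in $\{1/2,1\}$, such that the following holds. For every $T$ and every first-order learner, there are $\theta\in\Theta$ and an environment satisfying \textup{(A1)} and \textup{(A2$_U$)} with $U=\|\theta\|_1$ for which
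\[
 \E\big[\Reg_T(\theta)\big]\geq G\sqrt T/222 .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Two points of $\Theta$ lie on the small sphere and one on the large sphere. The environment keeps the learner between the spheres and sends random gradients orthogonal to the line from the prediction to the outer point. These gradients may come from square losses, which give the learner no gain against the outer point. They may also come from losses that are curved on the small ball but affine along the segment from the prediction to the better inner point. Against that point, the learner pays as for linear losses. The complete proof is in Appendix~\ref{app:exp}.
\end{proof}

The order $\sqrt T$ is optimal. Under (A1) alone, the Exponentiated Gradient algorithm (EG) has regret at most $G\sqrt{2T\ln(2d)}$ on $\cB_1$ \cite{KW,CBL}.

\section{Online optimization in \texorpdfstring{$\ell_1$}{l1}-balls}\label{sec:ball}

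We now compete with sparse parameters, under a stronger form of curvature.
\begin{itemize}[leftmargin=38pt]
\item[(SC$_U$)] \emph{Strong convexity on $\cB_U$.} Each function $\ell_t-\frac\mu2\|\cdot\|_2^2$ is convex on $\cB_U$.
\end{itemize}
Assumptions (A1) and (SC$_1$) force $\mu\leq G$. The condition $\mu\leq G/16$ used below thus differs from a necessary one by a constant factor.

\subsection{Warmup: a known radius with a worst-case guarantee}\label{sec:safe}

Suppose that we expect the losses to be curved on $\cB_{1/2}$, but want to keep a regret bound $Q$ on $\cB_1$ in case we are wrong.

\begin{theorem}\label{thm:safe}
Let $2\leq d_0\leq d$, $0<\mu\leq G/16$ and $Q>0$. Define
\[
 A(Q):=\min\Big\{G\sqrt T,\ \frac{d_0G^3T}{\mu Q}\Big\}.
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=22pt]
\item Suppose that a first-order learner ensures $\E[\Reg_T(\theta)]\leq Q$ for all $\theta\in\cB_1$ under \textup{(A1)}. Then $\E[\Reg_T(\theta)]\gtrsim A(Q)$ for some $d_0$-sparse $\theta\in\cB_{1/2}$ and some environment satisfying \textup{(A1)} and \textup{(SC$_{1/2}$)}.
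\item If $G\sqrt T\leq Q\leq GT$, there is a deterministic first-order learner with $\Reg_T(\theta)\lesssim L^5Q$ for all $\theta\in\cB_1$ under \textup{(A1)}. When \textup{(SC$_{1/2}$)} also holds, the same learner has $\Reg_T(\theta)\lesssim L^5A(Q)$ for all $d_0$-sparse $\theta\in\cB_{1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:safeupper}. In particular, a learner with regret $O(\sqrt T)$ on the large ball has worst-case regret $\Omega(\sqrt T)$ on the small ball, even though it knows the radius and the modulus. When the two balls coincide, universal algorithms obtain both guarantees at once.

\begin{remark}[Two gradients suffice]\label{rem:two}
The trade-off disappears if the learner may query a second gradient in each round. Let $x_t\in\cB_{1/2}$ be the prediction of the learner of Theorem~\ref{thm:upper} below, with $\Delta=0$ and rescaled to $\cB_{1/2}$. Feed it the gradient at $x_t$. Let $y_t\in\cB_1$ be the prediction of EG, fed with the gradient $g_t$ at the played point.

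The $(\mathcal A,\mathcal B)$-Prod rule \cite{SNL} mixes two experts with losses in $[0,1]$, with regret $O(1)$ to one of them and $O(\sqrt{T\ln T})$ to the other. Apply it to the rescaled losses $g_t^\top x_t$ and $g_t^\top y_t$, favoring $x_t$, and play the resulting mixture. By convexity, the regret is $\lesssim G\sqrt{TL}$ on $\cB_1$. Under (SC$_{1/2}$) it is also $\lesssim L^5d_0G^2/\mu$ against the $d_0$-sparse points of $\cB_{1/2}$.
\end{remark}

\subsection{Lower bound for an unknown radius}\label{sec:lower}

We now drop the worst-case guarantee. The learner knows $G$, $\mu$, $d_0$ and $T$, and it knows that (SC$_U$) holds for some $U\in[1-\Delta,1]$. It only has to compete with the sparse points of $\cB_U$. Define
\begin{equation}\label{eq:Gamma}
 \Gamma:=\max\bigg\{1,\ \min\Big\{T^{1/4},\Big(\frac{\mu\Delta T}{Gd_0}\Big)^{1/3}\Big\}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:lower}
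Let $2\leq d_0\leq d$, $0<\mu\leq G/16$ and $\Delta\in[0,1]$. For every first-order learner, there are a radius $U\in[1-\Delta,1]$, a $d_0$-sparse $\theta\in\cB_U$ and an environment satisfying \textup{(A1)} and \textup{(SC$_U$)} such that
\[
 \E\big[\Reg_T(\theta)\big]\gtrsim\min\Big\{G\sqrt T,\ \frac{d_0G^2}{\mu}\,\Gamma\Big\}.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Take $G,\mu,d_0,\Delta$ of order one. With a small probability $q$, the radius is $1$. Otherwise it is $1-J$, and the comparator is shifted by $\pm\rho$ along a face of that ball. The environment forces the learner to stay near the posterior mean, which lies at distance $qJ$ outside the smaller ball.

If $qJ$ is a large multiple of $\rho^2$, a Lipschitz loss can be strongly convex on the smaller ball and yet affine between the prediction and the comparator. The learner then benefits from curvature only with probability $q$. Its regret is about
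\[
 \rho\sqrt T-q(\rho^2+J^2)T .
\]
Taking $J$, $q$ and $\rho$ of order $T^{-1/4}$ gives $T^{1/4}$. The complete proof is in Appendix~\ref{app:lower}.
\end{proof}

The construction uses only two radii, which may be revealed to the learner. The comparator lies on the boundary of its ball, which is where an $\ell_1$-constraint produces sparse optima.

\subsection{A matching upper bound}\label{sec:upper}

The factor $\Gamma$ is the whole price of the uncertainty, even for a continuum of candidate radii.

\begin{theorem}\label{thm:upper}
Let $1\leq d_0\leq d$, $0<\mu\leq G/16$ and $\Delta\in[0,1]$. There is a deterministic first-order learner, which predicts in $\cB_1$ and depends on $(d,d_0,G,\mu,\Delta,T)$, with the following property. For every $U\in[1-\Delta,1]$, all losses satisfying \textup{(A1)} and \textup{(SC$_U$)}, and every $d_0$-sparse $\theta\in\cB_U$,
\[
 \Reg_T(\theta)\lesssim\min\Big\{G\sqrt{T\ln d},\ L^5\,\frac{d_0G^2}{\mu}\,\Gamma\Big\}.
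\]
\end{theorem}

\begin{proof}[Sketch of proof]
By duality we may assume that the comparator $u$ is random, and predict its posterior mean $m_t$. The linearized regret is then controlled by the variation of this martingale. Curvature is lost only when the radius is below $\|m_t\|_1$. If this loss is substantial, the radius must also have substantial mass above its posterior mean, and there the curvature is intact.

That remaining curvature is useless only when $m_t$ is close to the comparators of large radius. We track these comparators with a grid that grows over time, in the spirit of the adaptive grids of \cite{GW}. The grid has polylogarithmic expected size, and a martingale cannot accumulate much variation near a few points. The martingale inequality is proved in Appendix~\ref{app:var} and the theorem in Appendix~\ref{app:upper}.
\end{proof}

We close with three remarks on the scope of these results.

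\emph{The feedback matters.} The lower bounds apply to BOA on any grid and to the algorithm SABOA of \cite{GW}, which are first-order. They do not apply to BOA+, which minimizes the sum of the past losses.

In fixed dimension, full information makes the unknown radius harmless. Let $U_t\leq1$ be the largest radius on which $\ell_1,\dots,\ell_t$ are $\mu$-strongly convex, with $U_0=1$. After seeing $\ell_t$, project the prediction onto $\cB_{U_t}$ in Euclidean norm. This is a soft-thresholding, which moves it by at most $U_{t-1}-U_t$ in $\ell_1$-norm. From there, take a gradient step of size $1/(\mu t)$, projected onto $\cB_{U_t}$. The analysis of \cite{HAK} gives regret at most $G+dG^2(1+\ln T)/(2\mu)$ on $\cB_U$.

\emph{The data are adversarial.} The hard losses are non-smooth and depend on the predictions. We claim no lower bound for i.i.d.\ data, nor for randomized learners facing a sequence fixed in advance.

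\emph{Computation.} The learners of Theorems~\ref{thm:safe}(ii) and~\ref{thm:upper} solve a very large finite game. They show that the lower bounds are tight, and are not practical algorithms.

\section*{Conclusion}

With one gradient per round and adversarial data, a learner can adapt to the amount of curvature, but it pays a polynomial price for adapting to the ball on which the curvature holds. The best average regret becomes $T^{-1/2}$ under exp-concavity and, up to logarithms, $T^{-3/4}$ under strong convexity. We do not know whether an efficient algorithm attains the latter rate. The choice of the radius for i.i.d.\ data under the \L{}ojasiewicz assumption of \cite{GW} is not settled here.

\appendix

\section{The variation of a martingale in the \texorpdfstring{$\ell_1$}{l1}-ball}\label{app:var}

Consider a finite probability space with a filtration $(\cF_t)_{0\leq t\leq T}$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Let $u\in\cB_1$ and $H\in[0,1]$ be random. Define
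\begin{gather*}
 m_t=\E_t[u],\qquad X_t=\|u-m_t\|_1,\qquad r_t=\E_t[X_t],\qquad \sigma_t=\E_t\|m_{t+1}-m_t\|_1,\\
 h_t=\E_t[H],\qquad Y_t=(H-h_t)_+,\qquad a_t=\E_t[Y_t]=\E_t[(h_t-H)_+].
\end{gather*}
Jensen's inequality gives $\sigma_t\leq r_t\leq2$.

\begin{proposition}\label{prop:var}
Let $R\geq1$. Call a time $t<T$ \emph{regular} if the following three conditions hold:
\[
 \textup{(a)}\ \ \sigma_t\geq R/T;\qquad
 \textup{(b)}\ \ r_t^2\geq R\sigma_t;\qquad
 \textup{(c)}\ \ a_t<T^{-2}\ \text{ or }\ r_t\,\E_t[X_tY_t]\geq Ra_t\sigma_t .
\]
Then $\E\sum_{t<T}\sigma_t\ind\{t\text{ is not regular}\}\lesssim L^5R$.
\end{proposition}

We need two lemmas. The first limits the variation near one point. For $z\in\cB_1$, let
\[
 I_t(z):=\frac{\sigma_t^2}{r_t\big(\|m_t-z\|_1+2\sigma_t\big)}\quad\text{if }\sigma_t\geq1/T,\qquad I_t(z):=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:centre}
For every $\tau<T$ and $z\in\cB_1$, we have $\E_\tau\sum_{t=\tau}^{T-1}I_t(z)\lesssim L^2$.
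\end{lemma}

\begin{proof}
We use a variant of the hyperbolic entropy of \cite{GHS}. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(|x|+\frac1{dT})^{-1}$, and set $\Phi(m)=\sum_i\phi(m_i-z_i)$. This function is convex. On $\cB_1$ it is $L_0$-Lipschitz for the $\ell_1$-norm, where $L_0=\ln(1+2dT)\geq1$.

Let $b_t=\E_t[\Phi(m_{t+1})]-\Phi(m_t)$ and $\xi=m_{t+1}-m_t$. Since $\E_t[\xi]=0$, Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bt}
 b_t\geq\frac12\,\E_t\sum_{i=1}^d\frac{\xi_i^2}{|m_{t,i}-z_i|+|\xi_i|+\frac1{dT}}
 \geq\frac{\sigma_t^2}{2\big(\|m_t-z\|_1+\sigma_t+1/T\big)} .
\end{equation}
Let $W_t=\E_t[\Phi(u)]-\Phi(m_t)+1/T$. Then $1/T\leq W_t\leq L_0r_t+1/T$ and $\E_t[W_{t+1}]=W_t-b_t$. By concavity of the logarithm,
\[
 \ln W_t-\E_t[\ln W_{t+1}]\geq-\ln(1-b_t/W_t)\geq b_t/W_t .
\]
Summing yields $\E_\tau\sum_{t=\tau}^{T-1}b_t/W_t\leq\ln(1+2L_0T)$. If $\sigma_t\geq1/T$, then $r_t\geq1/T$ and so $W_t\leq2L_0r_t$. Together with \eqref{eq:bt}, this gives $I_t(z)\leq4L_0b_t/W_t$ for all $t$, and the lemma follows.
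\end{proof}

The second lemma shows that an approximate posterior minimizer rarely needs to change. Set $\zeta=1/(2T^3)$. Let $f(z)\in[0,2]$ be random variables that depend continuously on a point $z$ of a compact set. The \emph{tracker} of $f$ started at time $\tau$ first creates a minimizer $z_\tau$ of $\E_\tau[f(z)]$. At a later time $t$, it keeps $z_t=z_{t-1}$ if this choice satisfies
\begin{equation}\label{eq:track}
 \E_t[f(z_t)]\leq2\min_z\E_t[f(z)]+\zeta .
\end{equation}
Otherwise it creates a minimizer $z_t$ of $\E_t[f(z)]$. Thus \eqref{eq:track} holds for all $t\geq\tau$.

\begin{lemma}\label{lem:track}
Given $\cF_\tau$, the expected number of points created by the tracker is at most $1+\log_2(1+2/\zeta)\lesssim L$.
\end{lemma}

\begin{proof}
If a point is created at time $t>\tau$, then $\E_t[f(z_t)]+\zeta\leq\frac12\big(\E_t[f(z_{t-1})]+\zeta\big)$. By Jensen's inequality, the sum of $\log_2(\E_t[f(z_t)]+\zeta)$ and of the number of points created up to time $t$ is therefore a supermartingale. The logarithm stays between $\log_2\zeta$ and $\log_2(2+\zeta)$, which gives the bound.
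\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
\emph{Step 1: the grid.} From time $0$, run the tracker of $c\mapsto|H-c|$ on $[0,1]$. Whenever it creates a point $c$, consider the $O(L)$ non-negative levels
\[
 y=c+j2^{-k},\qquad j,k\in\mathbb Z,\quad |j|\leq22,\quad 0\leq k\leq\log_2(4T^2).
\]
For each of them, start a tracker of $z\mapsto(H-y)_+\|u-z\|_1$ on $\cB_1$. Also run, from time $0$, the tracker of $z\mapsto\|u-z\|_1$ on $\cB_1$.

Let $\cZ_t\subset\cB_1$ be the set of points $z$ created up to time $t$. Lemma~\ref{lem:track}, applied to each tracker conditionally on the past at its start, gives $\E|\cZ_{T-1}|\lesssim L^3$. Now apply Lemma~\ref{lem:centre} to each point, conditionally on the past at its creation. We obtain
\begin{equation}\label{eq:budget}
 \E\sum_{t<T}\ \sum_{z\in\cZ_t}I_t(z)\lesssim L^5 .
\end{equation}

\emph{Step 2: the distance to the grid.} Let $D_t=\min_{z\in\cZ_t}\|m_t-z\|_1$, and fix a time with $\sigma_t\geq1/T$. For the current point $z$ of the unweighted tracker, \eqref{eq:track} gives
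\begin{equation}\label{eq:D1}
 D_t\leq r_t+\E_t\|u-z\|_1\leq3r_t+\zeta\leq4r_t .
\end{equation}
Suppose in addition that $a_t\geq T^{-2}$. The current point $c$ of the first tracker satisfies
\[
 |h_t-c|\leq\E_t|H-c|\leq2\E_t|H-h_t|+\zeta\leq5a_t .
\]
Choose $k$ with $a_t/4<2^{-k}\leq a_t/2$. One of the levels $y=c+j2^{-k}$ lies in $[h_t,h_t+a_t/2]$, and it has $|j|\leq22$. The weight $Y=(H-y)_+$ satisfies $Y\leq Y_t$ and $\E_t[Y]\geq a_t/2$. For the current point $z$ of its tracker,
\[
 \tfrac12a_tD_t\leq\E_t[Y]\,\|m_t-z\|_1\leq\E_t[YX_t]+\E_t\big[Y\|u-z\|_1\big]\leq3\E_t[X_tY_t]+\zeta .
\]
Since $\zeta\leq a_t\sigma_t/2$, it follows that
\begin{equation}\label{eq:D2}
 D_t\leq6\,\E_t[X_tY_t]/a_t+\sigma_t .
\end{equation}

\emph{Step 3: conclusion.} The times that violate (a) contribute at most $R$. Suppose that (a) holds and that (b) or (c) fails. By \eqref{eq:D1} or \eqref{eq:D2} respectively,
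\[
 r_t(D_t+2\sigma_t)\leq6R\sigma_t+3r_t\sigma_t\leq12R\sigma_t .
\]
Hence $\sigma_t\leq12R\max_{z\in\cZ_t}I_t(z)$, and \eqref{eq:budget} concludes the proof.
\end{proof}

\section{Proofs}

Dividing the losses by $G$ replaces $\mu$ by $\mu/G$ and $\alpha$ by $\alpha G$. We therefore assume $G=1$ and $\mu\leq1/16$, and we set $\lambda:=\mu/d_0$. Lipschitz constants refer to the $\ell_1$-norm.

\subsection{Two losses with the same feedback}\label{app:losses}

Let $n\leq d$ be a positive even integer. Let $v\in\R^d$ have its first $n$ coordinates equal to $1/n$ and the others equal to zero. Let $w$ be obtained from $v$ by changing the signs of coordinates $n/2+1,\dots,n$. Then
\[
 \|xv+yw\|_1=\max\{|x|,|y|\},\qquad\|xv+yw\|_2^2=(x^2+y^2)/n,\qquad nv^\top\theta\leq\|\theta\|_1 .
\]
Let $\psi(x)=\sum_i\varphi(x_i)$, where $\varphi(s)=\mu s^2/2$ for $|s|\leq1$ and $\varphi(s)=\mu(|s|-1/2)$ otherwise. Define
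\[
 \Psi_y(x)=\psi(x)-\psi(y)-\nabla\psi(y)^\top(x-y).
\]
This function of $x$ is non-negative, convex, differentiable and $2\mu$-Lipschitz. It is $\mu$-strongly convex on $\cB_1$. For $x\in\cB_1$ it equals $\frac\mu2\|x-\bar y\|_2^2$, where $\bar y$ is $y$ clipped to $[-1,1]^d$.

Let $u$ satisfy $nv^\top u=\|u\|_1=:U\leq1$, and put
\[
 F_u(x)=\Psi_u(x)+\tfrac14\big(U-nv^\top x\big).
\]
Given a prediction $\theta\in\R^d$ and a vector $g$ with $\|g\|_\infty\leq1/2$, we define
\begin{align*}
 \text{the \emph{curved} loss}\quad&\ell(x)=g^\top(x-\theta)+\Psi_\theta(x),\\
 \text{the \emph{flat} loss}\quad&\ell(x)=g^\top(x-\theta)+\big(F_u(x)\big)_+ .
\end{align*}
We say that the flat loss is \emph{available} if $F_u(\theta)<0$, and we only use it in that case.

\begin{lemma}\label{lem:losses}
Both losses satisfy \textup{(A1)}, vanish at $\theta$, and are differentiable at $\theta$ with gradient $g$. Moreover, for every $m\in\cB_1$:
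\begin{enumerate}[label=\textup{(\roman*)},nosep,leftmargin=24pt]
\item the curved loss satisfies \textup{(SC$_1$)}, and $\ell(\theta)-\ell(u)\geq g^\top(\theta-u)-\mu\|u-m\|_2^2-\frac18\|\theta-m\|_1$;
\item the flat loss satisfies \textup{(SC$_U$)}, and $\ell(\theta)-\ell(u)=g^\top(\theta-u)$;
\item if $nv^\top m-U\geq18\mu\|u-m\|_2^2$ and the flat loss is not available, then $\mu\|u-m\|_2^2\leq\frac18\|\theta-m\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\Psi_\theta$, $F_u$ and $(F_u)_+$ are convex and $\frac12$-Lipschitz. The first vanishes at $\theta$ together with its gradient. The last vanishes near $\theta$ when $F_u(\theta)<0$. This proves the first sentence.

For (i), each coordinate of $m-\bar\theta$ is at most $2$ in absolute value, and $\|m-\bar\theta\|_1\leq\|m-\theta\|_1$. Hence
\[
 \Psi_\theta(u)\leq\mu\|u-m\|_2^2+\mu\|m-\bar\theta\|_2^2\leq\mu\|u-m\|_2^2+2\mu\|m-\theta\|_1 .
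\]
For (ii), we have $F_u\geq0$ on $\cB_U$, so $(F_u)_+=F_u$ there. Also $F_u(u)=0$. For (iii),
\[
 0\leq F_u(\theta)\leq F_u(m)+\tfrac12\|\theta-m\|_1\leq\big(\tfrac12-\tfrac{18}4\big)\mu\|u-m\|_2^2+\tfrac12\|\theta-m\|_1 .\qedhere
\]
\end{proof}

\noindent\emph{The random comparator.} All three lower bounds use the same construction, with parameters $\rho\in(0,1/2]$ and $J,q\in[0,1/2]$. Before the game, draw independent uniform signs $\eps_1,\dots,\eps_T$. Let $S$ be the sign of their sum, with $S=1$ in case of a tie. Independently of the signs, choose
\[
 u=\begin{cases}v&\text{with probability }q\quad\text{(the \emph{outer} case)},\\
 (1-J)v+S\rho w&\text{with probability }1-q\quad\text{(the \emph{inner} case)}.\end{cases}
\]
In both cases $nv^\top u=\|u\|_1$. This norm is $1$ in the outer case and $1-J$ in the inner case. The sum of the signs has second moment $T$ and fourth moment at most $3T^2$, so H\"older's inequality gives
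\begin{equation}\label{eq:khin}
 \E\sum_{t=1}^T\eps_tS=\E\Big|\sum_{t=1}^T\eps_t\Big|\geq\sqrt{T/3}.
\end{equation}
In round $t$ the learner will observe the value $0$ and a gradient $g_t$ that depends only on $\pred_{t-1}$ and $\eps_1,\dots,\eps_t$. Consequently $\pred_{t-1}$ depends only on $\eps_1,\dots,\eps_{t-1}$ and on the learner's own randomness.

Each outcome of the draw defines a deterministic environment and a fixed comparator. It therefore suffices to bound $\E[\Reg_T(u)]$ from below on average over the draw.

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Take $d=n=2$, $J=q=1/2$ and $\rho=\mu=1/16$. Then $u$ belongs to $\Theta=\{v,\frac12v+\rho w,\frac12v-\rho w\}$. Let $m=\frac34v$, so that $\|u-m\|_1=1/4$. Write $\pred_{t-1}=x_tv+y_tw$ and $\delta_t=\|\pred_{t-1}-m\|_1$. Call round $t$ \emph{near} if $\delta_t\leq1/8$, and \emph{far} otherwise.

\emph{Far rounds.} Use the curved loss with $g_t=\frac12\sign(\pred_{t-1}-m)$. Given all the signs and the learner's randomness, the mean of $u$ is $m+S\rho w/2$. By Lemma~\ref{lem:losses}(i), the conditional expected regret of the round is at least
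\[
 \frac{\delta_t}2-\frac\rho4-\frac\mu{16}-\frac{\delta_t}8\geq\frac3{64}-\frac1{64}-\frac1{256}\geq\frac\rho8\geq\frac\rho8\eps_tS .
\]

\emph{Near rounds.} Here $5/8\leq x_t\leq7/8$ and $|y_t|\leq1/8$, so $\tau_t:=y_t/(1-x_t)$ lies in $[-1,1]$. Let $g_t=-\frac12\eps_t(w+\tau_tv)$. Then $\|g_t\|_\infty\leq1/2$ and $g_t^\top(\pred_{t-1}-v)=0$.

In the outer case, use $\ell_t(x)=\chi\big(g_t^\top(x-v)\big)$. Here $\chi(z)=z+z^2/2$ on $[-1,1]$, and $\chi$ is continued by its tangent lines outside this interval. This loss has value $0$ and gradient $g_t$ at $\pred_{t-1}$. The regret of the round is zero.

In the inner case, $F_u(\pred_{t-1})\leq\frac\mu2(\frac38)^2-\frac1{32}<0$, and we use the flat loss. The regret of the round is
\[
 g_t^\top(\pred_{t-1}-u)=g_t^\top(v-u)=\tfrac14\eps_t\big(S\rho-\tau_t/2\big).
\]

The sign $\eps_t$ is independent of $\pred_{t-1}$ and of the choice of the case, so the term in $\tau_t$ has mean zero. The inner case has probability $1/2$. Summing over all rounds and using \eqref{eq:khin}, we get
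\[
 \E[\Reg_T(u)]\geq\frac\rho8\,\E\sum_{t=1}^T\eps_tS\geq\frac{\sqrt T}{222}.
\]

\emph{The assumptions.} In the plane, $(g^\top x)^2\leq2\|x\|_2^2$ whenever $\|g\|_\infty\leq1$. Thus (A1) and (SC$_U$) imply (A2$_U$) with $\alpha=\mu/4=1/64$. This covers the curved and flat losses.

The remaining loss satisfies (A1) because $0\leq\chi'\leq2$. For $\theta_1,\theta_2\in\cB_1$, the numbers $z_j=g_t^\top(\theta_j-v)$ lie in $[-1,1]$. Therefore
\[
 \ell_t(\theta_1)-\ell_t(\theta_2)=\nabla\ell_t(\theta_1)^\top(\theta_1-\theta_2)-\tfrac12(z_1-z_2)^2,
 \qquad\big|\nabla\ell_t(\theta_1)^\top(\theta_1-\theta_2)\big|\leq2|z_1-z_2| .
\]
So (A2$_1$) holds with $\alpha=1/8$, and hence with $\alpha=1/64$. \qed

\subsection{Proofs of Theorem~\ref{thm:safe}(i) and Theorem~\ref{thm:lower}}\label{app:lower}

Take $n=2\lfloor d_0/2\rfloor$. Then $u$ is $d_0$-sparse and $\mu/n\leq2\lambda$. Let
\[
 m_t=\E[u\,|\,\eps_1,\dots,\eps_t]=(1-J+qJ)v+y_tw,\qquad\text{where }|y_t|\leq\rho .
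\]
Set $\delta_t=\|\pred_{t-1}-m_{t-1}\|_1$, and use the gradients
\[
 g_t=-\tfrac14\eps_t\,nw+\tfrac14\sign(\pred_{t-1}-m_{t-1}).
\]
They satisfy $\|g_t\|_\infty\leq1/2$. Given $\eps_1,\dots,\eps_{t-1}$ and the learner's randomness, $\eps_t$ is centered and $u$ has mean $m_{t-1}$. Also, $nw^\top u$ equals $S\rho$ in the inner case and $0$ in the outer case. With \eqref{eq:khin} and $q\leq1/2$, this gives
\begin{equation}\label{eq:lin}
 \E\sum_{t=1}^T\Big(g_t^\top(\pred_{t-1}-u)-\frac{\delta_t}4\Big)=\frac{(1-q)\rho}4\,\E\sum_{t=1}^T\eps_tS\geq\frac{\rho\sqrt T}{14}.
\end{equation}

In the inner case, the \emph{inner rule} uses the flat loss when it is available and the curved loss otherwise. It satisfies (SC$_{1-J}$). Let $\kappa=10\lambda\rho^2$, and suppose that
\begin{equation}\label{eq:cond}
 qJ=18\kappa\leq\rho .
\end{equation}
In the inner case we then have $\mu\|u-m_t\|_2^2\leq2\lambda(q^2J^2+4\rho^2)\leq\kappa$ and $nv^\top m_t-\|u\|_1=18\kappa$. By Lemma~\ref{lem:losses}, the inner rule ensures in every round that
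\begin{equation}\label{eq:round}
 \ell_t(\pred_{t-1})-\ell_t(u)\geq g_t^\top(\pred_{t-1}-u)-\delta_t/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:safe}(i)]
Choose
\[
 J=\frac12,\qquad\rho=\min\Big\{\frac16,\frac{\sqrt T}{10080\,\lambda Q}\Big\},\qquad q=36\kappa=360\lambda\rho^2 .
\]
Since $\lambda\leq1/32$, condition \eqref{eq:cond} holds and $q\leq2\rho\leq1/2$. Use the inner rule in the inner case. In the outer case, use the affine loss $g_t^\top(x-\pred_{t-1})$, which also satisfies \eqref{eq:round}.

By \eqref{eq:lin}, $\E[\Reg_T(u)]\geq\rho\sqrt T/14$. By hypothesis, the outer case contributes at most $qQ\leq\rho\sqrt T/28$ to this expectation. Some inner environment therefore has expected regret at least $\rho\sqrt T/28\gtrsim A(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=1/400$ and $\rho=c\min\{1,\Gamma/(\lambda\sqrt T)\}$. Then
\begin{equation}\label{eq:kappa}
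 \kappa T\leq10c\,\Gamma\rho\sqrt T .
\end{equation}
We show that $\E[\Reg_T(u)]\geq\rho\sqrt T/28$, which proves the theorem. We will have $J\leq\rho$, so that $\mu\|u-m_t\|_2^2\leq\kappa$ in both the inner and the outer case. By Lemma~\ref{lem:losses}(i), the curved loss then satisfies \eqref{eq:round} with an extra term $-\kappa$ on the right-hand side.

If $\Gamma=1$, take $J=q=0$ and always use the curved loss. By \eqref{eq:lin} and \eqref{eq:kappa}, the expected regret is at least $(\frac1{14}-\frac1{40})\rho\sqrt T\geq\rho\sqrt T/28$.

If $\Gamma>1$, then $\Gamma^4\leq T$ and $\Gamma^3\leq\lambda\Delta T$. Take $J=\min\{\rho,\Delta\}>0$ and $q=18\kappa/J$. We have
\[
 q=180\max\Big\{\lambda\rho,\frac{\lambda\rho^2}\Delta\Big\}
 \leq180\max\Big\{\frac{c\Gamma}{\sqrt T},\frac{c^2\Gamma^2}{\lambda\Delta T}\Big\}\leq\frac{180c}\Gamma\leq\frac12 .
\]
In particular \eqref{eq:cond} holds. Use the inner rule in the inner case and the curved loss in the outer case. Assumption (SC$_U$) holds with $U=\|u\|_1\in\{1-J,1\}\subset[1-\Delta,1]$. Finally,
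\[
 \E[\Reg_T(u)]\geq\frac{\rho\sqrt T}{14}-q\kappa T\geq\Big(\frac1{14}-1800c^2\Big)\rho\sqrt T\geq\frac{\rho\sqrt T}{28}.\qedhere
\]
\end{proof}

\subsection{From martingales to a deterministic learner}\label{app:dual}

Let $\cU$ be the finite set of points of $\cB_1$ whose coordinates are multiples of $1/(dT)$. Rounding $\theta\in\cB_1$ towards zero gives a point $u\in\cU$ with $\|u-\theta\|_1\leq1/T$. This increases neither the norm nor the support, and $\Reg_T(\theta)\leq\Reg_T(u)+1$. It thus suffices to compete with $\cU$.

\begin{lemma}\label{lem:dual}
Let $P:\cB_1\times\cU\to\R$ be $2$-Lipschitz in its first argument. Suppose that, with the notation of Appendix~\ref{app:var},
\begin{equation}\label{eq:bayes}
 \E\sum_{t<T}\big(5\sigma_t-P(m_t,u)\big)\leq V
\end{equation}
for every $\cU$-valued random vector $u$ on a finite filtered probability space. Then there is a deterministic rule $(g_1,\dots,g_{t-1})\mapsto\pred_{t-1}\in\cB_1$ such that, for all $g_1,\dots,g_T\in[-1,1]^d$ and all $u\in\cU$,
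\[
 \sum_{t=1}^T\big(g_t^\top(\pred_{t-1}-u)-P(\pred_{t-1},u)\big)\leq V+9 .
\]
\end{lemma}

\begin{proof}
\emph{A finite game.} Let $\cX\subset\cB_1$ be a finite $1/T$-net for the $\ell_1$-norm. Let $\cG\subset[-5,5]^d$ be a finite $1/T$-net for the sup-norm. A pure strategy of the first player maps each $(\gamma_1,\dots,\gamma_{t-1})\in\cG^{t-1}$ to a point $x_{t-1}\in\cX$. A pure strategy of the second player consists of a point $u\in\cU$ and of maps $(x_0,\dots,x_{t-1})\mapsto\gamma_t\in\cG$. The first player pays
\[
 \sum_{t=1}^T\big(\gamma_t^\top(x_{t-1}-u)-P(x_{t-1},u)\big).
\]

Fix a mixed strategy of the second player. Define a reply inductively, by letting $x_t$ be a point of $\cX$ nearest to $m_t=\E[u\,|\,\gamma_1,\dots,\gamma_t]$. Replacing $x_{t-1}$ by $m_{t-1}$ changes each term of the payoff by at most $7/T$. Moreover,
\[
 \E\big[\gamma_t^\top(m_{t-1}-u)\big]=\E\big[\gamma_t^\top(m_{t-1}-m_t)\big]\leq5\,\E[\sigma_{t-1}].
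\]
By \eqref{eq:bayes}, this reply pays at most $V+7$ on average. By von Neumann's minimax theorem, there is a distribution $\pi$ on the first player's pure strategies $\omega$ whose average payoff is at most $V+7$ against every pure strategy of the second player.

\emph{Removing the randomization.} Run all the strategies $\omega$ in parallel. Let $x_{t-1}^\omega$ be their moves, and predict $\pred_{t-1}=\sum_\omega\pi_\omega x^\omega_{t-1}$. After observing $g_t$, set
\[
 \bar s_t=\sum_\omega\pi_\omega\sign(x^\omega_{t-1}-\pred_{t-1}),\qquad
 \tilde g_t(x)=g_t+2\big(\sign(x-\pred_{t-1})-\bar s_t\big)\in[-5,5]^d .
\]
Feed $\omega$ with the point of $\cG$ nearest to $\tilde g_t(x_{t-1}^\omega)$, breaking ties by a fixed rule.

Fix $g_1,\dots,g_T$ and $u$. The maps $\tilde g_t$ are then fixed and do not depend on $\omega$. So all the strategies $\omega$ face the same pure strategy of the second player. The rounding costs at most $2/T$ per round, and therefore
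\[
 \sum_{t=1}^T\sum_\omega\pi_\omega\Big(\tilde g_t(x^\omega_{t-1})^\top(x^\omega_{t-1}-u)-P(x^\omega_{t-1},u)\Big)\leq V+9 .
\]
The vectors $\tilde g_t(x^\omega_{t-1})-g_t$ and $x_{t-1}^\omega-\pred_{t-1}$ both have mean zero under $\pi$. Hence
\[
 \sum_\omega\pi_\omega\,\tilde g_t(x^\omega_{t-1})^\top(x^\omega_{t-1}-u)=g_t^\top(\pred_{t-1}-u)+2\sum_\omega\pi_\omega\|x^\omega_{t-1}-\pred_{t-1}\|_1 .
\]
The inequality $P(x^\omega_{t-1},u)\leq P(\pred_{t-1},u)+2\|x^\omega_{t-1}-\pred_{t-1}\|_1$ concludes the proof.
\end{proof}

We next quantify the curvature that survives when the prediction lies outside the curved ball. Let $\nu:=\lambda/12$. For $\theta,u\in\cB_1$ and $H\in[0,1]$, define
\[
 N(\theta,u)=\sum_{i:\,u_i\neq0}|\theta_i-u_i|,\qquad
 P_H(\theta,u)=\Big(\nu N(\theta,u)^2-\big(\|\theta\|_1-H\big)_+\Big)_+ .
\]
Since $N\leq2$, we have $0\leq P_H\leq4\nu\leq1/2$, and $P_H$ is $2$-Lipschitz in $\theta$.

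\begin{lemma}\label{lem:curv}
Let $\ell$ satisfy \textup{(A1)} and \textup{(SC$_H$)}, and let $u\in\cB_H$ be $d_0$-sparse. For every $\theta\in\cB_1$ and every subgradient $g$ of $\ell$ at $\theta$,
\[
 \ell(\theta)-\ell(u)\leq g^\top(\theta-u)-P_H(\theta,u).
\]
\end{lemma}

\begin{proof}
The function $f(x)=\ell(x)-\ell(\theta)-g^\top(x-\theta)$ is non-negative and $2$-Lipschitz, and $f(\theta)=0$. Let $e=(\|\theta\|_1-H)_+$. Shrinking $\theta$ towards the origin gives $\theta'\in\cB_H$ with $\|\theta-\theta'\|_1=e$. Strong convexity on $\cB_H$ yields
\[
 0\leq2f\Big(\frac{\theta'+u}2\Big)\leq f(\theta')+f(u)-\frac\mu4\|\theta'-u\|_2^2 .
\]
Here $f(\theta')\leq2e$ and $d_0\|\theta'-u\|_2^2\geq N(\theta',u)^2\geq N(\theta,u)^2-4e$. It follows that
\[
 f(u)\geq3\nu N(\theta,u)^2-(2+\lambda)e\geq3\big(\nu N(\theta,u)^2-e\big).
\]
Since also $f(u)\geq0$, we get $f(u)\geq P_H(\theta,u)$.
\end{proof}

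Finally, in the setting of Appendix~\ref{app:var}, we have
\begin{equation}\label{eq:support}
 \E_t\big[N(m_t,u)^2\big]\geq r_t^2/4 .
\end{equation}
Indeed, each $u_i-m_{t,i}$ is centered given $\cF_t$ and equals $-m_{t,i}$ on $\{u_i=0\}$. Thus
\[
 \E_t\big[|u_i-m_{t,i}|\ind\{u_i=0\}\big]=\big|\E_t\big[(u_i-m_{t,i})\ind\{u_i\neq0\}\big]\big|\leq\E_t\big[|u_i-m_{t,i}|\ind\{u_i\neq0\}\big].
\]
Summing over $i$ gives $r_t\leq2\E_t[N(m_t,u)]$, and Jensen's inequality gives \eqref{eq:support}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

EG attains the first term of the minimum, and the learner knows which term is smaller. It remains to attain the second one.

Let $H(u)=\max\{\|u\|_1,1-\Delta\}$ and $P(\theta,u)=P_{H(u)}(\theta,u)$. If $u\in\cB_U$ and $U\geq1-\Delta$, then $H(u)\leq U$. So Lemma~\ref{lem:curv} applies to every $d_0$-sparse $u\in\cB_U$. By Lemma~\ref{lem:dual}, it suffices to prove \eqref{eq:bayes} with $V\lesssim L^5\Gamma/\nu$.

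Apply Proposition~\ref{prop:var} with $H=H(u)$ and $R=40\Gamma/\nu$. Write $p_t=\E_t[P(m_t,u)]\geq0$. The times that are not regular contribute $\lesssim L^5R$ to \eqref{eq:bayes}. It is therefore enough to show that
\begin{equation}\label{eq:goal}
 p_t\geq5\sigma_t\qquad\text{at every regular time.}
\end{equation}

\emph{Two lower bounds on $p_t$.} We have $\|m_t\|_1\leq\E_t\|u\|_1\leq h_t$. With \eqref{eq:support}, this gives
\begin{equation}\label{eq:p1}
 p_t\geq\nu r_t^2/4-a_t .
\end{equation}
Now consider the event $\{Y_t>0\}$. Since $h_t\geq1-\Delta$, on this event $H=\|u\|_1>h_t\geq\|m_t\|_1$. The $\ell_1$-mass of $m_t$ outside the support of $u$ is then at most $N(m_t,u)$. Hence $X_t\leq2N(m_t,u)$, and
\begin{equation}\label{eq:p2}
 p_t\geq\frac\nu4\,\E_t\big[X_t^2\,\ind\{Y_t>0\}\big].
\end{equation}
On the same event, $Y_t\leq\|u\|_1-\|m_t\|_1\leq X_t$ and $Y_t\leq\Delta$.

\emph{Proof of \eqref{eq:goal}.} Let $t$ be regular. If $a_t\leq\nu r_t^2/8$, then \eqref{eq:p1} and (b) give $p_t\geq\nu R\sigma_t/8\geq5\sigma_t$.

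Assume from now on that $a_t>\nu r_t^2/8$. In particular $\Delta>0$. Conditions (a) and (b) give $r_t\geq R/\sqrt T$, so $a_t>\nu R^2/(8T)\geq T^{-2}$. By (c),
\[
 M:=\E_t[X_tY_t]\geq Ra_t\sigma_t/r_t .
\]
Using $Y_t\leq X_t$ in \eqref{eq:p2}, we obtain
\begin{equation}\label{eq:f1}
 p_t\geq\frac{\nu M}4\geq\frac{\nu^2Rr_t}{32}\,\sigma_t\geq\frac{\nu^2R^2}{32\sqrt T}\,\sigma_t=50\,\frac{\Gamma^2}{\sqrt T}\,\sigma_t .
\end{equation}
Using instead $Y_t\leq\Delta$, the Cauchy--Schwarz inequality and (a), we obtain
\begin{equation}\label{eq:f2}
 p_t\geq\frac\nu{4\Delta}\E_t[X_t^2Y_t]\geq\frac{\nu M^2}{4\Delta a_t}\geq\frac{\nu^2R^2\sigma_t^2}{32\Delta}
 \geq\frac{\nu^2R^3}{32\Delta T}\,\sigma_t=2000\,\frac{\Gamma^3}{\nu\Delta T}\,\sigma_t .
\end{equation}
By \eqref{eq:Gamma}, either $\Gamma^2\geq\sqrt T$ or $\Gamma^3\geq\lambda\Delta T\geq\nu\Delta T$. So one of \eqref{eq:f1} and \eqref{eq:f2} gives \eqref{eq:goal}. \qed

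\subsection{Proof of Theorem~\ref{thm:safe}(ii)}\label{app:safeupper}

If $A(Q)=\sqrt T$, then EG satisfies both bounds. Otherwise $A(Q)=T/(\lambda Q)\leq\sqrt T\leq Q$. Let $\eta=Q/T\leq1$, and let $\cU_0$ be the set of $d_0$-sparse points of $\cU\cap\cB_{1/2}$. Define
\[
 P(\theta,u)=\eta P_{1/2}(\theta,u)\quad\text{if }u\in\cU_0,\qquad P(\theta,u)=\eta\quad\text{otherwise}.
\]
For a random $u\in\cU$, let $q_t$ be the conditional probability that $u\notin\cU_0$ given $\cF_t$. Then $(\|m_t\|_1-\frac12)_+\leq q_t/2$. Using $\nu N^2\leq1/2$ and \eqref{eq:support}, we get
\[
 \E_t[P(m_t,u)]\geq\eta\Big(\nu\,\E_t\big[N(m_t,u)^2\ind\{u\in\cU_0\}\big]-\frac{q_t}2+q_t\Big)
 \geq\eta\nu\,\E_t\big[N(m_t,u)^2\big]\geq\frac{\eta\nu r_t^2}4 .
\]
Apply Proposition~\ref{prop:var} with $H=1/2$ and $R=20/(\eta\nu)$. By (b), the right-hand side above is at least $5\sigma_t$ at regular times. So \eqref{eq:bayes} holds with $V\lesssim L^5/(\eta\nu)\lesssim L^5A(Q)$.

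Consider the learner of Lemma~\ref{lem:dual}. Since $P\leq\eta$, convexity alone gives $\Reg_T(u)\leq V+9+\eta T\lesssim L^5Q$ for all $u\in\cU$. If (SC$_{1/2}$) holds and $u\in\cU_0$, then $P\leq P_{1/2}$, and Lemma~\ref{lem:curv} gives $\Reg_T(u)\leq V+9\lesssim L^5A(Q)$. \qed

\end{document}
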